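# Two Scalar Recursions Bound the Deviation of Trust-Based Resilient Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that screen their neighbors with noisy trust observations make early mistakes, and these mistakes shift the value they eventually agree on. Ballotta, Vékássy, Gil, and Yemini bound this shift for a protocol that anchors each robot to its initial state with an exponentially decaying weight. They assume a primitive nominal weight matrix, informative independent trust observations, and bounded initial states and malicious messages. In this paper, we give a short, elementary proof of their theorem under the same assumptions. We follow only the displacement of the robots from their initial states. Its Perron average determines the final deviation, and its maximum norm obeys a one-step inequality whichever neighbors are trusted. The argument shows that the term of their bound attributed to malicious robots can be deleted. It also recovers their consensus and convergence-speed results for any vanishing anchoring weight.

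## I. Introduction

Distributed averaging is easy to attack, since a single robot that keeps sending a false value can pull a whole team toward it. Physical features of a transmission give evidence on whether its sender should be trusted, but this evidence takes time to become reliable. The protocol of Ballotta, Vékássy, Gil, and Yemini [1] protects the team in the meantime by tying each robot to its initial state with a vanishing weight $\lambda_t$. Its main guarantee [1, Theorem 1] bounds the probability that the final consensus is far from the one reached without adversaries.

### A. Related work

Yemini *et al.* [2] introduce the trust-based weights used below and show that misclassifications stop in finite time almost surely. To bound the deviation, they split the state into a legitimate and a malicious contribution. Papers [3], [4] use the same split for intermittent and dynamic attacks.

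Anchoring comes from the Friedkin–Johnsen model [5]. Ballotta and Yemini [6] combine a vanishing anchor with trust observations and obtain a first deviation bound. Without adversaries, paper [7] proves that a vanishing anchor preserves the nominal consensus, and paper [8] relates the dynamics to distributed gradient descent.

The only proof of [1, Theorem 1] that we know is the original one. It separates the malicious contribution and then divides the legitimate one into an autonomous part and an input part. The two legitimate parts require the convergence theorem of [7], a comparison of products of substochastic matrices, and a dilogarithm estimate. They produce a term $u^{\mathcal L}$. A separate probabilistic computation for the malicious part produces a term $u^{\mathcal M}$, and the resulting bound is $\eta(u^{\mathcal L}+u^{\mathcal M})/\epsilon$.

### B. Contribution

We prove that theorem without splitting the state, using two facts about the displacement $x_t-x_0$.

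1. Once misclassifications stop, each step multiplies its Perron average by exactly $1-\lambda_t$ (Proposition 1).
2. At all times, its maximum norm is controlled by a scalar recursion, because each robot keeps a positive weight on its own state (Proposition 2).

The second fact treats legitimate and malicious messages alike, so attacks need no estimate of their own. Under the assumptions of [1], including $\lambda_t=ce^{-\gamma t}$, we obtain the stronger bound $\eta u^{\mathcal L}/\epsilon$ with the same $u^{\mathcal L}$. The only outside tools in this proof are the inequalities of Hoeffding, Jensen, and Markov.

Several ingredients are due to earlier work. Lemma 1 is the detection argument of [2]. The first fact appears, for the legitimate contribution alone, in the convergence-speed proof of [1, Proposition 4]. Positive self-weights are exploited in [2, Lemma 4] and [1], and a form of the telescoping identity (3) is in [7]. What we add is the use of the first fact on the whole state to compute the deviation, together with the recursion of Proposition 2 in place of the three separate estimates. All these ingredients are proved below.

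*Organization.* Sections II and III recall the model and the protocol. Section IV-A proves consensus, and Section IV-B completes the proof of the main theorem. Section IV-C and the Appendix treat convergence speed and are not needed for that theorem. Sections V and VI discuss limitations and conclude.

## II. System Setup and Objective

We adopt the model of [1] and keep its numbering of the assumptions. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\mathbf 1$ is the vector of ones.

*Multi-robot system.* Finitely many robots communicate over a fixed directed graph. Robot $i$ has a state $x_t^i\in\mathbb R$ at times $t=0,1,\dots$ and a set of in-neighbors $\mathcal N_i$ with $i\notin\mathcal N_i$. We set
$$d_{\mathrm M}\doteq\max_i|\mathcal N_i|,\qquad \theta\doteq\frac1{d_{\mathrm M}+1}.$$

*Attack model.* The robots are divided into a set $\mathcal L$ of $L$ legitimate robots and a set $\mathcal M$ of malicious robots. The vector $x_t\in\mathbb R^L$ collects the legitimate states only. Malicious robots may choose their states in any way that respects the magnitude bound in Assumption 3.

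*Consensus task.* The nominal matrix $W\in\mathbb R^{L\times L}$ has entries $W_{ij}=1/(|\mathcal N_i\cap\mathcal L|+1)$ for $j\in(\mathcal N_i\cap\mathcal L)\cup\{i\}$, and zeros elsewhere.

**Assumption 1** (Primitive matrix). $W$ is primitive, so that $\kappa_n\doteq\|W^n-\mathbf 1v^\top\|\to0$ for a stochastic vector $v$.

In particular, $v^\top W=v^\top$. The robots would like to agree on the nominal value $x^*\doteq v^\top x_0$.

## III. Resilient Consensus Protocol

Given a deterministic sequence $\lambda_t\in[0,1]$, each robot $i\in\mathcal L$ runs
$$x_{t+1}^i=\lambda_tx_0^i+(1-\lambda_t)\sum_{j\in\mathcal N_i\cup\{i\}}w_{ij}(t)\,x_t^j.\tag{RES}$$

### A. Trust: The Communication Weights

At each time, robot $i\in\mathcal L$ obtains a trust observation $\alpha_{ij}(t)\in[0,1]$ about each $j\in\mathcal N_i$. These observations are independent, and identically distributed over time on each link.

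**Assumption 2** (Informative observations). The number $\mathbb E[\alpha_{ij}(t)]-\frac12$ equals $E_{\mathcal L}>0$ when $j\in\mathcal L$ and equals $E_{\mathcal M}<0$ when $j\in\mathcal M$.

Robot $i$ trusts the neighbors in
$$\mathcal N_i(t)\doteq\Big\{j\in\mathcal N_i:\ \sum_{s=0}^t\big(\alpha_{ij}(s)-\tfrac12\big)\ge0\Big\}.$$
It sets $w_{ij}(t)=1/(|\mathcal N_i(t)|+1)$ for $j\in\mathcal N_i(t)\cup\{i\}$, and $w_{ij}(t)=0$ otherwise. Hence its weights sum to one and $w_{ii}(t)\ge\theta$.

Let $T_{\mathrm f}$ be the least $k\ge0$ such that $\mathcal N_i(t)=\mathcal N_i\cap\mathcal L$ for all $i\in\mathcal L$ and $t\ge k$, with $T_{\mathrm f}=\infty$ if there is none. Define the link counts $D_{\mathcal L}\doteq\sum_{i\in\mathcal L}|\mathcal N_i\cap\mathcal L|$ and $D_{\mathcal M}\doteq\sum_{i\in\mathcal L}|\mathcal N_i\cap\mathcal M|$.

**Lemma 1** (Misclassifications stop, after [2]). Under Assumption 2, for every $k\ge0$,
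$$\mathbb P[T_{\mathrm f}>k]\le p(k)\doteq\min\left\{\frac{D_{\mathcal L}e^{-2kE_{\mathcal L}^2}}{1-e^{-2E_{\mathcal L}^2}}+\frac{D_{\mathcal M}e^{-2kE_{\mathcal M}^2}}{1-e^{-2E_{\mathcal M}^2}},\,1\right\}.\tag{1}$$
In particular, $\mathbb E[T_{\mathrm f}]<\infty$ and $T_{\mathrm f}$ is almost surely finite.

*Proof.* Hoeffding's inequality [9] states that, if $S$ is a sum of $n$ independent $[0,1]$-valued variables and $a>0$, then each of the events $S-\mathbb E[S]\ge na$ and $S-\mathbb E[S]\le-na$ has probability at most $e^{-2na^2}$. So a link is misclassified at time $t$ with probability at most $e^{-2(t+1)E^2}$, where $E$ is $E_{\mathcal L}$ or $E_{\mathcal M}$ according to the sender. Sum over all links and all $t\ge k$. ∎

### B. Anchoring: The Confidence Parameter

The parameter $\lambda_t$ enters the analysis through the products
$$\pi_k^t\doteq\prod_{s=k}^t(1-\lambda_s),\qquad \pi_k\doteq\lim_{t\to\infty}\pi_k^t,\tag{2}$$
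where an empty product equals one. Since $\pi_k=(1-\lambda_k)\pi_{k+1}$, telescoping gives
$$\pi_t=\pi_0+\sum_{k=0}^{t-1}\pi_{k+1}\lambda_k.\tag{3}$$

## IV. Analysis

**Assumption 3** (State bound). For some $\eta>0$, we have $\|x_0\|\le\eta$, and $|x_t^j|\le\eta$ for all $j\in\mathcal M$ and $t\ge0$.

Each update in (RES) is a convex combination, so all states stay in $[-\eta,\eta]$. The propositions in this section are deterministic: they hold for each realization of the observations and of the attack.

### A. Convergence to Consensus

**Assumption 4** (Vanishing anchor). $\lambda_t\to0$ as $t\to\infty$.

The first recursion identifies the value on which the robots agree.

**Proposition 1** (Consensus and its value). Let Assumptions 1, 3, and 4 hold and let $T_{\mathrm f}<\infty$. Then $x_t\to x_{\mathrm{ss}}\mathbf 1$ for a scalar $x_{\mathrm{ss}}$, and
$$x_{\mathrm{ss}}-x^*=\pi_k\,v^\top(x_k-x_0)\qquad\text{for every }k\ge T_{\mathrm f}.\tag{4}$$

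*Proof.* For $t\ge T_{\mathrm f}$, the protocol reads
$$x_{t+1}=\lambda_tx_0+(1-\lambda_t)Wx_t.\tag{5}$$
Multiplying by $v^\top$ gives $v^\top(x_{t+1}-x_0)=(1-\lambda_t)\,v^\top(x_t-x_0)$. Therefore
$$v^\top x_t-x^*=\pi_k^{t-1}\,v^\top(x_k-x_0),\qquad t\ge k\ge T_{\mathrm f},\tag{6}$$
and $v^\top x_t$ converges to a number $x_{\mathrm{ss}}$ that satisfies (4).

Equation (5) also gives $\|x_{t+1}-Wx_t\|\le2\eta\lambda_t$. As $\|W\|=1$, for $t\ge T_{\mathrm f}$ and $n\ge1$ we get
$$\|x_{t+n}-\mathbf 1v^\top x_t\|\le\|x_{t+n}-W^nx_t\|+\eta\kappa_n\le2\eta\sum_{s=t}^{t+n-1}\lambda_s+\eta\kappa_n.$$
Letting $t\to\infty$ with $n$ fixed shows that $\limsup_t\|x_t-x_{\mathrm{ss}}\mathbf 1\|\le\eta\kappa_n$. Now let $n\to\infty$. ∎

By Lemma 1, consensus is reached almost surely under Assumptions 1–4. For this conclusion alone, Assumption 3 can be dropped, as in [1, Proposition 1]. Indeed, only finitely many malicious values receive positive weight, so $\eta$ can be chosen separately for each realization.

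### B. Steady-State Deviation From Nominal Consensus

#### 1) Displacement from the anchor

By (4), it suffices to know how far the robots can move by time $T_{\mathrm f}$. The second recursion answers this without asking who sent the messages.

**Proposition 2** (Displacement from the anchor). Under Assumption 3, for every $t\ge0$,
$$\pi_t\|x_t-x_0\|\le2\eta\left[\pi_0(1-\theta^t)+\sum_{k=0}^{t-2}\pi_{k+1}\lambda_k\big(1-\theta^{t-k-1}\big)\right].\tag{7}$$

*Proof.* Consider the slack $g_t\doteq2\eta-\|x_t-x_0\|\ge0$. By (RES),
$$x_{t+1}^i-x_0^i=(1-\lambda_t)\sum_jw_{ij}(t)\,(x_t^j-x_0^i).$$
Every difference in the sum has magnitude at most $2\eta$. The one with $j=i$ has magnitude at most $2\eta-g_t$ and weight at least $\theta$. Thus $\|x_{t+1}-x_0\|\le(1-\lambda_t)(2\eta-\theta g_t)$, that is,
$$g_{t+1}\ge\theta(1-\lambda_t)g_t+2\eta\lambda_t.$$
Multiplying by $\pi_{t+1}$ gives $\pi_{t+1}g_{t+1}\ge\theta\,\pi_tg_t+2\eta\,\pi_{t+1}\lambda_t$. Iterating from $g_0=2\eta$, we obtain
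$$\pi_tg_t\ge2\eta\left[\pi_0\theta^t+\sum_{k=0}^{t-1}\pi_{k+1}\lambda_k\theta^{t-k-1}\right].$$
Subtract this from $2\eta$ times (3). The terms with $k=t-1$ cancel, and (7) remains. ∎

#### 2) Bound on deviation

As in [1, Theorem 1], we now take
$$\lambda_t=ce^{-\gamma t},\qquad c\in(0,1),\ \gamma>0,\tag{8}$$
which satisfies Assumption 4. In our notation, the constants of that theorem are
$$z(\gamma;k)\doteq-\frac1\gamma-\frac{\ln(1-\lambda_{k+1})}{\gamma}\cdot\frac{1-\lambda_{k+1}}{\lambda_{k+1}},$$
$$u^{\mathcal L}_{\mathrm{aut}}\doteq2e^{z(\gamma;0)}\big(1-\theta^{\mathbb E[T_{\mathrm f}]}\big),\qquad u^{\mathcal L}_{\mathrm{in}}\doteq2\,\mathbb E\left[\sum_{k=0}^{T_{\mathrm f}-2}e^{z(\gamma;k+1)}\lambda_k\big(1-\theta^{T_{\mathrm f}-k-1}\big)\right],$$
$$u^{\mathcal L}\doteq\min\{u^{\mathcal L}_{\mathrm{aut}}+u^{\mathcal L}_{\mathrm{in}},\,2\},\qquad u^{\mathcal M}\doteq\tfrac12D_{\mathcal M}^2\,\zeta.$$
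Here, with $q\doteq e^{-2E_{\mathcal M}^2}$ and $r\doteq e^{-\gamma}$,
$$\zeta\doteq F(1)-c(1+r)F(r)+c^2rF(r^2),\qquad F(a)\doteq\frac1{q^{-1}-a}\left(\frac1{1-q}-\frac1{1-aq^2}\right).$$

**Theorem 1** (Deviation from nominal consensus). Let Assumptions 1–3 hold and let $\lambda_t$ be given by (8). Then $\mathbb E|x_{\mathrm{ss}}-x^*|\le\eta u^{\mathcal L}$. Consequently, for every $i\in\mathcal L$ and $\epsilon>0$,
$$\mathbb P\Big[\lim_{t\to\infty}|x_t^i-x^*|>\epsilon\Big]\le\frac\eta\epsilon\,u^{\mathcal L}\le\frac\eta\epsilon\big(u^{\mathcal L}+u^{\mathcal M}\big).\tag{9}$$

The bound by the rightmost expression in (9) is [1, Theorem 1].

*Proof.* Using $\ln(1-a)\le-a$ in the first and last steps, and $1-e^{-\gamma}\le\gamma$ in between, we have
$$\ln\pi_k\le-\sum_{s\ge k}\lambda_s=-\frac{\lambda_k}{1-e^{-\gamma}}\le-\frac{\lambda_{k+1}}\gamma=-\frac1\gamma+\frac{1-\lambda_{k+1}}\gamma\le z(\gamma;k).$$
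Almost surely $T_{\mathrm f}<\infty$, and then (4) gives $|x_{\mathrm{ss}}-x^*|\le\pi_{T_{\mathrm f}}\|x_{T_{\mathrm f}}-x_0\|$. Applying (7) at $t=T_{\mathrm f}$ together with $\pi_k\le e^{z(\gamma;k)}$ yields
$$|x_{\mathrm{ss}}-x^*|\le2\eta\left[e^{z(\gamma;0)}\big(1-\theta^{T_{\mathrm f}}\big)+\sum_{k=0}^{T_{\mathrm f}-2}e^{z(\gamma;k+1)}\lambda_k\big(1-\theta^{T_{\mathrm f}-k-1}\big)\right].$$
By Jensen's inequality, $\mathbb E[\theta^{T_{\mathrm f}}]\ge\theta^{\mathbb E[T_{\mathrm f}]}$, so the right side has expectation at most $\eta(u^{\mathcal L}_{\mathrm{aut}}+u^{\mathcal L}_{\mathrm{in}})$. Since also $|x_{\mathrm{ss}}-x^*|\le2\eta$, we conclude that $\mathbb E|x_{\mathrm{ss}}-x^*|\le\eta u^{\mathcal L}$. As $x_t^i\to x_{\mathrm{ss}}$ almost surely, Markov's inequality gives the first inequality in (9).

The second only requires $\zeta\ge0$. For $a\in[0,1]$ we have $F(a)=\frac{q^2}{(1-q)(1-aq^2)}$, and expanding the geometric series gives
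$$\zeta=\frac{q^2}{1-q}\sum_{k\ge0}q^{2k}(1-\lambda_k)(1-\lambda_{k+1})\ge0.\qquad∎$$

**Remark 1** (Other choices of $\lambda_t$). Under Assumptions 1–4, without (8), equation (4) and Lemma 1 give $\mathbb P[|x_{\mathrm{ss}}-x^*|>2\eta\pi_k]\le p(k)$ for every $k$. If moreover $\sum_t\lambda_t=\infty$, then every $\pi_k$ is zero and $x_{\mathrm{ss}}=x^*$ almost surely. This role of non-summable anchoring weights is familiar from Halpern's iteration [10], of which (5) is a linear instance.

### C. Finite-Time Rate of Convergence

Equations (5) and (6) also give the speed of convergence. For $t\ge k\ge0$, define
$$R(t;k)\doteq\min\left\{\pi_k^{t-1}\kappa_{t-k}+\sum_{s=k}^{t-1}\pi_{s+1}^{t-1}\lambda_s\kappa_{t-s-1}+2\big(\pi_k^{t-1}-\pi_k\big),\ 2\right\}.$$

**Theorem 2** (Convergence speed). Let Assumptions 1–4 hold. Whenever $T_{\mathrm f}\le k\le t$, we have $\|x_t-x_{\mathrm{ss}}\mathbf 1\|\le\eta R(t;k)$. Moreover, for every $t\ge0$,
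$$\mathbb E\|x_t-x_{\mathrm{ss}}\mathbf 1\|\le\eta\min_{0\le k\le t}\big(R(t;k)+2p(k)\big).\tag{10}$$

*Proof.* For $T_{\mathrm f}\le k\le t$, unrolling (5) gives
$$x_t=\pi_k^{t-1}W^{t-k}x_k+\sum_{s=k}^{t-1}\pi_{s+1}^{t-1}\lambda_sW^{t-s-1}x_0.$$
Since $(I-\mathbf 1v^\top)W^n=W^n-\mathbf 1v^\top$, the terms of $R$ that contain $\kappa$ bound $\|x_t-\mathbf 1v^\top x_t\|/\eta$. By (4) and (6), $|v^\top x_t-x_{\mathrm{ss}}|\le2\eta(\pi_k^{t-1}-\pi_k)$. Together with the trivial bound $\|x_t-x_{\mathrm{ss}}\mathbf 1\|\le2\eta$, this proves the first claim.

For (10), use the first claim on the event $T_{\mathrm f}\le k$. On its complement, which has probability at most $p(k)$, use the trivial bound. ∎

The Appendix checks that Theorem 2 implies the bounds of [1, Proposition 4 and Theorem 2].

## V. Current Limitations and Outlook

We bound the total deviation directly. The intermediate estimates [1, Propositions 2 and 3], which concern the two contributions separately, are neither used nor reproved.

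Proposition 2 allows every message received before $T_{\mathrm f}$ to be as harmful as possible. It is therefore conservative when few links are misclassified, and a finer bound would have to use more information than $T_{\mathrm f}$. Also, identity (6) requires a common $\lambda_t$ and a fixed Perron vector, so robot-dependent parameters and time-varying nominal graphs are not covered.

## VI. Conclusions

Under Assumptions 1–4, the final error of (RES) equals the Perron average of the displacement at time $T_{\mathrm f}$, multiplied by $\pi_{T_{\mathrm f}}$. A scalar recursion bounds that displacement under every bounded attack. For exponentially decaying $\lambda_t$, these two facts prove the deviation theorem of [1] and show that it holds without the term $u^{\mathcal M}$.

## Appendix: Comparison With the Rate Bound of [1]

Let $\sigma$ be the second largest eigenvalue modulus of $W$. Let $m_\sigma+1$ be the largest size of a Jordan block whose eigenvalue has modulus $\sigma$, and let $m\ge1$ be the largest size of any Jordan block. If $L=1$, take $\sigma=m_\sigma=0$. Put $G_n\doteq\binom{n+m_\sigma}{m_\sigma}\sigma^n$, with $0^0=1$.

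For $T_{\mathrm f}=k\le t$, the bound in [1, Proposition 4] is $\eta\rho$, where
$$\rho=\min\Big\{bm\sqrt L\,\rho_{\mathcal L}+2\big(\pi_k^{t-1}-\pi_k\big)+D_1\rho_{\mathcal M},\ 2\Big\},$$
$$\rho_{\mathcal L}=\pi_0^{t-1}G_{t-k}+\sum_{s=0}^{t-1}\pi_{s+1}^{t-1}\lambda_sG_{t-\max\{k,s+1\}}.$$
Here $D_1\rho_{\mathcal M}\ge0$ accounts for malicious robots, and $b>0$ is some constant determined by generalized eigenvectors of $W$. The bound in [1, Theorem 2] is (10) with $\rho$ in place of $R$ and with $1\le k\le t$. It thus suffices to show $R(t;k)\le\rho$.

Suppose first that $\sigma>0$. Scale the Jordan chains of $W$ so that each block with eigenvalue $\mu\ne1$ is $\mu I+\delta N$. Here $N$ is the nilpotent shift, and we take $\delta=\sigma$ if $|\mu|=\sigma$ and $\delta=\sigma-|\mu|$ otherwise. The $n$th power of such a block has norm at most $\sigma^n\sum_{j\le m_\sigma}\binom nj\le G_n$ in the first case, and at most $\sigma^n\le G_n$ in the second. Hence
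$$\kappa_n\le bG_n,\qquad b\doteq\|V\|\,\|V^{-1}\|,$$
where $V$ is the matrix of scaled generalized eigenvectors.

If $\sigma=0$, then $W$ has trace one. Its diagonal entries are at least $1/L$, so they all equal $1/L$ and $W=\mathbf 1\mathbf 1^\top/L$. This matrix is diagonalizable, and the same estimate holds without scaling.

Finally, telescoping gives $\pi_0^{t-1}+\sum_{s<k}\pi_{s+1}^{t-1}\lambda_s=\pi_k^{t-1}$, so that
$$\rho_{\mathcal L}=\pi_k^{t-1}G_{t-k}+\sum_{s=k}^{t-1}\pi_{s+1}^{t-1}\lambda_sG_{t-s-1}.$$
Since $\kappa_n\le bG_n$ and $m\sqrt L\ge1$, a term-by-term comparison yields $R(t;k)\le\rho$. ∎
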